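# A Dimension Theorem for Projected Robust Solution Sets under Spectrahedral Uncertainty

Claude

*Autonomous unpublished manuscript*

**Abstract** This paper determines which sets are projections of robust solution sets of semidefinite programs whose data depend affinely on a parameter in a given compact spectrahedron. The answer depends only on the dimension $q$ of the set of extreme points of the spectrahedron. The sets obtained are exactly the projections of sets defined by semialgebraic families of linear matrix inequalities with at most $q$ parameters. In particular, after auxiliary variables are added, any $q$-dimensional semialgebraic uncertainty can be replaced exactly by affine uncertainty in the Euclidean ball of $\mathbb R^{q+1}$. The proof rests on positivity certificates of uniform size, which extend Scheiderer's theorem on convex hulls of curves to all dimensions. The paper also shows that, for $q\ge3$, a semialgebraic convex body in $\mathbb R^{q+1}$ can replace the ball if and only if it contains a $q$-dimensional set of extreme points of a spectrahedron enclosing it. No bounds on the sizes of the representations are given.

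**Keywords** Robust optimization · robust solution set · uncertain semidefinite programs · ellipsoidal uncertainty · conic representable sets · positivity certificates

**AMS Classification** 90C22, 90C25, 14P10.

## 1 Introduction

Descriptions of the whole solution set of a convex program go back to Mangasarian [1]. Jeyakumar, Lee and Li [2] carried them over to programs with uncertain data. For several classes of convex quadratic and SOS-convex programs, under scenario, ellipsoidal or spectral norm uncertainty, they showed that the robust solution set is conic representable. Like most exact reformulations in robust optimization [3], these results treat one uncertainty set at a time.

However, semidefinite representations do not always exist. Nemirovski [4] asked whether every convex semialgebraic set is semidefinite representable, and Helton and Nie [5] conjectured that it is. Scheiderer [6] disproved this (see [7] for further counterexamples). The general methods for uncertain semidefinite programs are relaxations that are exact only in the limit [8]. The closest exact result is Scheiderer's theorem that closed convex hulls of semialgebraic curves are semidefinite representable [9]. It relies on uniform degree bounds for sums of squares, and such bounds fail in dimension two and higher. It is therefore natural to ask which sets robust programs do describe, and how the answer depends on the uncertainty set.

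This work has two aims. The first is to answer this question for semidefinite programs with affine uncertainty in a compact spectrahedron. This class contains all the uncertainty sets named above. We show that the projected robust solution sets depend only on the dimension of the set of extreme points (Theorem 4.2). The degree, topology and singularities of that set play no role. The main step is a substitute for Scheiderer's degree bounds that holds in every dimension (Theorem 3.1).

The second aim is to show that this characterization is sharp. Different dimensions give different classes, except that dimensions zero and one agree. The spectrahedral assumption is also needed. For semialgebraic convex bodies in $\mathbb R^m$ with $m\geq4$, we determine exactly when the body gives the same class as the Euclidean ball (Theorem 5.2). The $\ell_4$-ball does not.

Section 2 fixes the classes of sets under study. Section 3 reduces semialgebraic uncertainty to polynomial uncertainty of the same dimension. Section 4 proves the characterization and derives consequences. Section 5 compares uncertainty sets. Section 6 lists open questions.

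## 2 Preliminaries

We write $S^k$ for the real symmetric $k\times k$ matrices and $\mathbb B^q$ for the closed unit ball of $\mathbb R^q$. We abbreviate positive semidefinite to psd. A *pencil* is an affine map $L:\mathbb R^m\to S^k$, and $\{u:L(u)\succeq0\}$ is a *spectrahedron*. Projections of spectrahedra are called *semidefinite representable*. For a nonempty compact convex semialgebraic set $\mathcal U$, let $\operatorname{ext}\mathcal U$ be its set of extreme points and put
$$e(\mathcal U):=\dim\operatorname{ext}\mathcal U .$$

We use the Tarski–Seidenberg principle and the following standard facts [10]. A semialgebraic map has a semialgebraic section over its image and does not increase dimension. On a dense open subset of an open domain, it is analytic of locally constant rank. A nonempty semialgebraic set $X$ satisfies $\dim(\operatorname{cl}X\setminus X)<\dim X$.

Consider the robust counterpart of an uncertain semidefinite program,
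$$(RP)\qquad \min_{z\in\mathbb R^N}\ \max_{u\in\mathcal U}f(z,u)\quad\text{s.t.}\quad A(z,u)\succeq0,\ \ \forall u\in\mathcal U,$$
where $f$ and $A$ are affine in $z$ for fixed $u$, and affine in $u$ for fixed $z$. Its set of minimizers is the *robust solution set*. If the optimal value $\theta$ is finite, this set is obtained by adding the constraint $\theta-f(z,u)\ge0$. Conversely, for $f=0$ it is the feasible set. So robust solution sets and robust feasible sets form the same class.

**Definition 2.1. (Projected robust solution sets)** *Let $\mathcal R(\mathcal U)$ be the class of projections of robust solution sets of problems $(RP)$. Let $\mathcal S_q$ be the class of projections of sets*
$$C=\{z\in\mathbb R^N: A(z,u)\succeq0,\ \forall u\in X\},\tag{1}$$
*where $X$ is semialgebraic with $\dim X\le q$, and $A$ is affine in $z$ with coefficients semialgebraic in $u$. In both classes, $N$ and the matrix size are arbitrary.*

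The variables that are projected away do not depend on $u$. The class $\mathcal S_0$ consists of the semidefinite representable sets. A pencil is psd on $\mathcal U$ as soon as it is psd on $\operatorname{ext}\mathcal U$, so
$$\mathcal R(\mathcal U)\subseteq\mathcal S_{e(\mathcal U)}.\tag{2}$$

**Definition 2.2. (Reduction)** *Let $X,Y$ be semialgebraic sets. Let $\mathcal F$ be a set of maps $X\to S^k$, and let $\mathcal G$ be a set of maps $Y\to S^l$ containing $0$. We say that $\mathcal F$ reduces to $\mathcal G$ if there are finitely many semialgebraic maps $\varphi_j:X\to Y$ and $Q_j:X\to\mathbb R^{l\times k}$ such that every $F\in\mathcal F$ can be written as*
$$F=\sum_jQ_j^T\,(G_j\circ\varphi_j)\,Q_j\qquad\text{with } G_j\in\mathcal G.\tag{3}$$

The maps $\varphi_j$ and $Q_j$ must not depend on $F$. Reduction is transitive. It can be checked on the pieces of a finite semialgebraic cover of $X$: make the pieces disjoint and extend each $Q_j$ by zero.

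Let $\mathcal P(q,l,d)$ be the set of polynomial maps $\mathbb B^q\to S^l$ of degree at most $d$ with psd values. It reduces to $\mathcal P(q',l',d')$ whenever $q\le q'$, $l\le l'$ and $d\le d'$. For a space $\mathcal L$ of maps $X\to S^k$, let $\mathcal L_+$ be the set of its members that are psd on $X$.

By a *smooth model* we mean a smooth, geometrically irreducible affine variety $Y$ over $\mathbb R$ such that $Y(\mathbb R)$ is compact and nonempty. The next lemma is standard.

**Lemma 2.1.** *A compact semialgebraic set of dimension at most $q$ is a finite union of polynomial images of sets $Y(\mathbb R)$, where each $Y$ is a smooth model of dimension at most $q$.*

*Proof.* The set is a finite union of sets $\{g_1\ge0,\dots,g_s\ge0\}$ [10]. Each of these is the projection of the compact algebraic set $\{g_i=z_i^2,\ i=1,\dots,s\}$, which has the same dimension. So it suffices to treat a compact irreducible real algebraic set.

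By Hironaka's theorem [11], its variety admits a projective morphism from a smooth irreducible variety $Y$ that is an isomorphism over the regular locus. Then $Y(\mathbb R)$ is compact and covers the regular real points. Since $Y$ is smooth and has a real point, it is geometrically irreducible. To make $Y$ affine without losing real points, choose forms $f_i$ of equal degree that define the boundary of $Y$ in a projective closure, and remove $\{\sum f_i^2=0\}$. The singular locus is handled by induction on the dimension. □

## 3 From Semialgebraic to Polynomial Uncertainty

In this section we show that $\mathcal L_+$ reduces to some $\mathcal P(q,l,d)$ whenever $\mathcal L$ is a finite-dimensional space of semialgebraic maps on a set of dimension at most $q$. Following Scheiderer [9], we obtain uniform bounds by working over the valuation ring of a real closed extension of $\mathbb R$. In place of sums of squares, we use matrices pulled back along generic projections.

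Fix a smooth model $Y\subseteq\mathbb A^N$ of dimension $q\ge1$, a point $x_0\in Y(\mathbb R)$ and a real closed field $\mathsf R\supseteq\mathbb R$. Let $O$ be the ring of elements of $\mathsf R$ that are bounded by a real number, and put $\Lambda:=O\otimes_{\mathbb R}\mathbb R[Y]$. Replacing each coefficient by its nearest real number gives a homomorphism $a\mapsto\bar a$ from $\Lambda$ onto $\mathbb R[Y]$.

Call $a$ *primitive* if $\bar a\neq0$. Dividing by the largest coefficient in a basis of $\mathbb R[Y]$ shows that every nonzero $a\in\Lambda$ equals $\varepsilon a'$, with $0<\varepsilon\in O$ and $a'$ primitive. Products of primitive elements are primitive, so $\Lambda$ is a domain.

Put $[a]:=\bar a(x_0)$ and $\mathfrak m:=\{a:[a]=0\}$. This is a maximal ideal. If $[a]>0$, then $a>0$ on the extension $W_{\mathsf R}$ of some semialgebraic neighbourhood $W$ of $x_0$ in $Y(\mathbb R)$.

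The first lemma is a variant of Gabber's presentation lemma (see [12]). We give a proof because the projection must be real, although $h$ need not be. The commutative algebra that we use can be found in [13].

**Lemma 3.1. (Real generic projection)** *Let $\mathfrak p$ be a maximal ideal of $\Lambda$, and let $h\in\mathfrak m\cap\mathfrak p$ be primitive. There is a real affine map $\varphi:Y\to\mathbb A^q$ with $\varphi(x_0)=0$, which is a local diffeomorphism at $x_0$ and has the following property.*

*Let $\Gamma$ and $\Gamma_0$ be obtained from $\Lambda$ and $\Lambda_0:=O[\varphi_1,\dots,\varphi_q]$, respectively, by inverting their elements outside $\mathfrak m\cup\mathfrak p$. Then there is $h_0\in\Gamma_0$ such that $h_0\Gamma=h\Gamma$ and*
$$\Gamma=\Gamma_0+h_0^n\Gamma,\qquad \Gamma_0\cap h_0^n\Gamma=h_0^n\Gamma_0\qquad\text{for all } n\ge1.\tag{4}$$

*Proof.* Let $\mathfrak n\in\{\mathfrak m,\mathfrak p\}$, and let $K$ be an algebraic closure of $\Lambda/\mathfrak n$. The map $\Lambda\to K$ gives a homomorphism $O\to K$ and a point $z\in Y(K)$. Some coefficient of $h$ is a unit of $O$, so the image of $h$ in $K[Y]$ is nonzero. Its zero set $H$ contains $z$ and has dimension at most $q-1$. Hence the following subsets of $\mathbb P^{N-1}(K)$ have dimension at most $q-1$:

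(a) the points at infinity of $Y$;

(b) the tangent directions of $Y$ at $z$;

(c) the directions from $z$ to the other points of $H$.

The kernel of a generic $q\times N$ matrix over $K$ avoids all three. Real matrices are Zariski dense in $K^{q\times N}$, so the same holds for all real matrices outside a proper algebraic subset. Choose a real matrix $\Phi$ that works for both choices of $\mathfrak n$, and put $\varphi(x):=\Phi(x-x_0)$.

By (b), $\varphi$ is a local diffeomorphism at $x_0$. By (a), it is finite. Since $Y$ is smooth, $\varphi$ is also flat. So $\Lambda_1:=\Gamma_0\otimes_{\Lambda_0}\Lambda$ is a free module of finite rank over the semilocal ring $\Gamma_0$.

By (b) and (c), the fibre of $H$ over $\varphi(z)$ is the single reduced point $z$. That is, $(\Lambda/h\Lambda)\otimes_{\Lambda_0}K=K$ for both choices of $\mathfrak n$. By Nakayama's lemma, $\Gamma_0\to\Lambda_1/h\Lambda_1$ is therefore surjective. Moreover, the only maximal ideals of $\Lambda_1/h\Lambda_1$ come from $\mathfrak m$ and $\mathfrak p$, so $\Lambda_1/h\Lambda_1=\Gamma/h\Gamma$.

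Let $h_0\in\Gamma_0$ be the determinant of multiplication by $h$ on $\Lambda_1$. It generates the Fitting ideal of $\Lambda_1/h\Lambda_1$. For a cyclic module this ideal is the annihilator. Thus
$$\Gamma_0/h_0\Gamma_0\cong\Gamma/h\Gamma.\tag{5}$$

So $J:=h\Gamma/h_0\Gamma$ is the kernel of a retraction $\Gamma/h_0\Gamma\to\Gamma_0/h_0\Gamma_0$, and hence $J/J^2\cong\Omega_{\Gamma/\Gamma_0}\otimes_\Gamma\Gamma/h\Gamma$. The module of differentials $\Omega_{\Gamma/\Gamma_0}$ vanishes by (b) and Nakayama's lemma, so $J=J^2$. As $J$ is principal and lies in the Jacobson radical, $J=0$. Thus $h\Gamma=h_0\Gamma$, and (5) gives (4) for $n=1$. The general case follows by induction, since $\Gamma$ is a domain. □

Let $\mathcal T$ be the set of finite sums of $k\times k$ matrices of the form $g\,Q^T(M\circ\varphi)Q$, where

- $g\in\mathbb R[Y]$ with $g(x_0)>0$, and $Q$ is a matrix over $\mathbb R[Y]$;
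- $\varphi:Y\to\mathbb A^q$ is a real affine map with $\varphi(x_0)=0$;
- $M$ is a symmetric matrix polynomial over $\mathsf R$ that is psd on the unit ball of $\mathsf R^q$.

After rescaling $\varphi$, any ball of positive real radius about $0$ may be used instead. We need two closure properties.

First, $Q$ may have entries in $\Lambda$. Write $Q=\sum\beta_iQ_i$ with $\beta_i\in O$ and $Q_i$ real, stack the $Q_i$, and replace $M$ by $\beta\beta^T\otimes M$.

Second, $a\mathcal T\subseteq\mathcal T$ if $a\in\Lambda$ and $[a]>0$. Write $a=\bar a+\sum\varepsilon_ia_i$, with $a_i\in\mathbb R[Y]$ and infinitesimal $\varepsilon_i\ge0$. Take $c=[a]/2$ and a real $\kappa>\max_i|a_i(x_0)|$. Then
$$a=(\bar a-c)+\Big(c-\kappa\sum\varepsilon_i\Big)+\sum\varepsilon_i(\kappa+a_i).$$
Each term is a nonnegative element of $\mathsf R$ times a real polynomial that is positive at $x_0$.

**Proposition 3.1. (Local certificate without denominators)** *Every symmetric $k\times k$ matrix $F$ over $\mathsf R\otimes\mathbb R[Y]$ that is psd on $Y(\mathsf R)$ belongs to $\mathcal T$.*

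*Proof.* After scaling, $F$ has entries in $\Lambda$. Fix a maximal ideal $\mathfrak p$ of $\Lambda$. We first show that
$$\delta^2F\in\mathcal T\quad\text{for some }\delta\in\Lambda\setminus(\mathfrak m\cup\mathfrak p).\tag{6}$$

Let $\Lambda'$ be obtained from $\Lambda$ by inverting all primitive elements. Each nonzero element of $\Lambda'$ is a positive element of $O$ times a unit. So $\Lambda'$ is a valuation ring in which $2$ is a unit. Symmetric Gaussian elimination, with pivots of least valuation, gives
$$F=C^T\operatorname{diag}(\varepsilon_1d_1,\dots,\varepsilon_kd_k)\,C,$$
where $C\in GL_k(\Lambda')$, $0\le\varepsilon_i\in O$, and the $d_i$ are units of $\Lambda'$.

Let $h$ be a primitive common denominator of $C$, $C^{-1}$ and all $d_i^{\pm1}$. The nonprimitive elements form an ideal strictly contained in $\mathfrak m$, so every maximal ideal contains a primitive element. We may therefore assume that $h\in\mathfrak m\cap\mathfrak p$. Apply Lemma 3.1 and rename $h_0$ as $h$. Then $h\in\Gamma_0$ lies in the Jacobson radical of $\Gamma$, and $C^{\pm1}$ and $d_i^{\pm1}$ have entries in $h^{-1}\Gamma$.

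By (4), we can choose $C'$ and $d_i'$ with entries in $\Gamma_0[1/h]$ such that
$$C'\equiv C,\qquad d_i'\equiv d_i-h^2\pmod{h^3\Gamma}.$$
Put $P:=C^{-1}C'$ and $w_i:=(d_i-d_i')/h^2$, and let $r_i$ be the $i$th row of $hC$. Then $P\equiv I$ modulo $h\Gamma$, so $P\in GL_k(\Gamma)$. Both $w_i$ and $d_i'/d_i=1-h^2w_i/d_i$ lie in $1+h\Gamma$. Define
$$M:=C'^T\operatorname{diag}(\varepsilon_id_i')\,C'=P^T\Big(F-\sum_i\varepsilon_iw_i\,r_i^Tr_i\Big)P.\tag{7}$$
The first expression has entries in $\Gamma_0[1/h]$, and the second has entries in $\Gamma$. By (4), $M$ has entries in $\Gamma_0$. So $s^2M=M_0\circ\varphi$ for some $s\in\Lambda_0\setminus(\mathfrak m\cup\mathfrak p)$ and some matrix polynomial $M_0$ over $O$.

Choose a real neighbourhood $W$ of $x_0$ so small that, on $W_{\mathsf R}$, the finitely many denominators outside $\mathfrak m$ used above do not vanish and each $d_i'/d_i$ is positive. At a point of $W_{\mathsf R}$ with $h\ne0$, the inequality $F\succeq0$ gives $\varepsilon_id_i\ge0$. Hence $\varepsilon_id_i'\ge0$, and $M\succeq0$ there. Now $\varphi(W)$ contains a ball about $0$, and the numerator of $h$ is a nonzero polynomial in $\varphi$. So $M_0$ is psd on a dense subset of the extension of this ball to $\mathsf R$, and therefore on all of it.

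Let $\gamma\in\Lambda\setminus(\mathfrak m\cup\mathfrak p)$ be a common denominator of $P^{-1}$, the $w_i$ and the $r_i$. Put $\delta:=s\gamma^2$. By (7),
$$\delta^2F=(\gamma^2P^{-1})^T(M_0\circ\varphi)(\gamma^2P^{-1})+\sum_i(s^2\gamma^2w_i)\,(\gamma r_i)^T\varepsilon_i(\gamma r_i).$$
Since $[s^2\gamma^2w_i]>0$, the two closure properties give (6).

Now let $\mathfrak p$ vary. The elements $\delta^2$ lie in no common maximal ideal, so $1=\sum_i\alpha_i\delta_i^2$ for finitely many of them, with $\alpha_i\in\Lambda$. Put
$$c:=\Big(\sum_j[\delta_j]^2\Big)^{-1},\qquad \alpha_i':=c+\alpha_i\Big(1-c\sum_j\delta_j^2\Big).$$
Then $\sum_i\alpha_i'\delta_i^2=1$ and $[\alpha_i']=c>0$. Therefore $F=\sum_i\alpha_i'\,\delta_i^2F\in\mathcal T$. □

**Theorem 3.1. (Uniform reduction to the ball)** *Let $X$ be a semialgebraic set with $\dim X\le q$, and let $\mathcal L$ be a finite-dimensional space of semialgebraic maps $X\to S^k$. Then $\mathcal L_+$ reduces to $\mathcal P(q,l,d)$ for some $l$ and $d$.*

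*Proof.* Let $F_1,\dots,F_r$ be a basis of $\mathcal L$. Put $\nu:=1+\sum\|F_i\|^2$ and $\omega:=(F_1,\dots,F_r)/\nu$. The set $\operatorname{cl}\omega(X)$ is compact and has dimension at most $q$. If $F=\sum c_iF_i\in\mathcal L_+$, then $F=\nu\,(G\circ\omega)$, where $G(Z_1,\dots,Z_r):=\sum c_iZ_i$ is psd on $\operatorname{cl}\omega(X)$.

Using Lemma 2.1 and semialgebraic sections, we may thus assume that $X=Y(\mathbb R)$ for a smooth model $Y$, and that $\mathcal L$ consists of polynomial matrices. The case of a point is trivial, so we may also assume that $\dim Y=q\ge1$.

For each choice $\sigma$ of $l$, $d$ and finitely many maps $\varphi_j,Q_j$, let $K_\sigma$ be the set of $F\in\mathcal L$ of the form (3) with $G_j\in\mathcal P(q,l,d)$. These sets are semialgebraic, and any two of them lie in a third.

Suppose that no $K_\sigma$ equals $\mathcal L_+$. Then some ultrafilter on $\mathcal L$ contains all the sets $\mathcal L_+\setminus K_\sigma$. Let $\mathsf R$ be the corresponding ultrapower of $\mathbb R$. The identity map of $\mathcal L$ defines a matrix $F\in\mathsf R\otimes\mathcal L$ that is psd on $Y(\mathsf R)$ and lies in none of the extensions $(K_\sigma)_{\mathsf R}$.

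For each $x_0\in X$, Proposition 3.1 gives $F=\sum_jg_jQ_j^T(M_j\circ\varphi_j)Q_j$, with real $g_j,Q_j,\varphi_j$. On a semialgebraic neighbourhood of $x_0$ we have $g_j>0$ and $\|\varphi_j\|\le1$, and there we absorb $\sqrt{g_j}$ into $Q_j$. Finitely many of these neighbourhoods cover $X$, so their extensions cover $Y(\mathsf R)$. Making them disjoint and extending by zero gives a real choice $\sigma$ with $F\in(K_\sigma)_{\mathsf R}$. This is a contradiction. □

## 4 Characterizations of Robust Solution Sets

We now pass from polynomial to affine dependence on the parameter. We use the mean-value discrete gradient of numerical analysis, together with the description of extreme points of spectrahedra due to Ramana and Goldman [14].

**Proposition 4.1. (Linearization at extreme points)** *Let $\mathcal V\subseteq\mathbb R^m$ be a compact spectrahedron, and fix $l$ and $D$. There is a semialgebraic matrix function $Q$ on $\operatorname{ext}\mathcal V$ with the following property. For every polynomial map $F:\mathbb R^m\to S^l$ of degree at most $D$ that is psd on $\mathcal V$, there is a pencil $A$, psd on $\mathcal V$, such that*
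$$F(v)=Q(v)^TA(v)Q(v)\qquad\text{for all } v\in\operatorname{ext}\mathcal V.$$

*Proof.* Write $\mathcal V=\{u:L(u)\succeq0\}$ with $L(u)=L_0+\sum u_iL_i$. For $v\in\operatorname{ext}\mathcal V$, let $\Pi(v)$ be the orthogonal projector onto $\ker L(v)$. The matrices $L_1\Pi(v),\dots,L_m\Pi(v)$ are linearly independent. Indeed, $\sum e_iL_i\Pi(v)=0$ implies that $v\pm\tau e\in\mathcal V$ for small $\tau$, and so $e=0$.

Choose semialgebraic matrices $C_i(v)$ with $\operatorname{tr}(C_i(v)^TL_j\Pi(v))=\delta_{ij}$. Since $L(v)\Pi(v)=0$,
$$u_i-v_i=\operatorname{tr}\big(L(u)\,\Pi(v)C_i(v)^T\big)\qquad\text{for all } u\in\mathbb R^m.$$
Stack the columns of all the matrices $\Pi(v)C_i(v)^T$ into a vector $n(v)$, and put $\hat L:=I\otimes L$. Then, for a constant matrix $T$,
$$u-v=T\hat L(u)n(v),\qquad \hat L(v)n(v)=0.\tag{8}$$
Let $b(v)$ be the Kronecker product of the column of monomials of degree at most $D$ with $I_l$. Define
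$$Q(v):=\begin{pmatrix}b(v)\\ n(v)\otimes b(v)\end{pmatrix},\qquad \tilde L:=\hat L\otimes I.$$
Let $\mathcal W$ be the span of the columns of all the $Q(v)$. None of these objects depends on $F$.

Given $F$, define
$$G(u;v,w):=\frac{F(v)+F(w)}2+\sum_i\Big(u_i-\frac{v_i+w_i}2\Big)\int_0^1\partial_iF\big(\tau v+(1-\tau)w\big)\,d\tau .$$
This polynomial is affine in $u$ and symmetric in $(v,w)$. So it equals $b(v)^TG(u)b(w)$ for a pencil $G(u)$. It takes the value $F(u)$ when $v=u$, and also when $w=u$. Expanding in $u-v$ and $u-w$ therefore gives a polynomial matrix $\Theta(u)$ such that
$$b(v)^TG(u)b(w)=F(u)+\big((u-v)\otimes b(v)\big)^T\,\Theta(u)\,\big((u-w)\otimes b(w)\big).\tag{9}$$

Take $(\beta,\gamma)=\sum_\mu Q(v_\mu)\xi_\mu\in\mathcal W$, and put $\xi:=\sum_\mu\xi_\mu$. By (8) and (9),
$$\beta^TG(u)\beta=\xi^TF(u)\xi+\zeta^T\Theta(u)\zeta,\qquad\text{where }\zeta=(T\otimes I)\tilde L(u)\gamma .$$
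On the compact set $\mathcal V$, the matrices $\Theta$ and $\tilde L$ are bounded and $\tilde L\succeq0$. So there is a constant $\lambda$ such that $|\zeta^T\Theta(u)\zeta|\le\lambda\,\gamma^T\tilde L(u)\gamma$ for all $u\in\mathcal V$ and all $\gamma$.

Let $\Pi_{\mathcal W}$ be the orthogonal projector onto $\mathcal W$. It follows that the pencil
$$A(u):=\Pi_{\mathcal W}\operatorname{diag}\big(G(u),\lambda\tilde L(u)\big)\Pi_{\mathcal W}$$
is psd on $\mathcal V$. Finally, (8) and (9) give $Q(v)^TA(v)Q(v)=F(v)$. □

**Theorem 4.1. (Uniform certificates by pencils)** *Let $X$, $q$ and $\mathcal L$ be as in Theorem 3.1. Let $\mathcal V$ be a compact spectrahedron, and let $E\subseteq\operatorname{ext}\mathcal V$ be semialgebraic with $\dim E\ge q$. Then there are finitely many semialgebraic maps $\varphi_j:X\to E$ and matrix functions $Q_j$ such that every $F\in\mathcal L_+$ has the form*
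$$F(x)=\sum_jQ_j(x)^TA_j(\varphi_j(x))\,Q_j(x),\qquad x\in X,\tag{10}$$
*with pencils $A_j$ that are psd on $\mathcal V$.*

*Proof.* By Theorem 3.1 and transitivity, it suffices to treat the members $M$ of $\mathcal P(q,l,d)$. Since $\dim E\ge q$, there is an affine map $\pi$ into $\mathbb R^q$ with $\pi(E)\supseteq\mathbb B^q$. The map $\rho(t):=2t/(1+\|t\|^2)$ sends both $\mathbb R^q$ and $\mathbb B^q$ onto $\mathbb B^q$. So
$$\tilde M(u):=(1+\|\pi u\|^2)^d\,M(\rho(\pi u))$$
is a polynomial of degree at most $2d$ that is psd everywhere. Let $\varphi:\mathbb B^q\to E$ be a semialgebraic section of $\rho\circ\pi$. Then $M=(1+\|\pi\varphi\|^2)^{-d}\,(\tilde M\circ\varphi)$, and Proposition 4.1 applies to $\tilde M$. □

We can now prove the main result.

**Theorem 4.2. (Characterization of projected robust solution sets)** *For every nonempty compact spectrahedron $\mathcal U$,*
$$\mathcal R(\mathcal U)=\mathcal S_{e(\mathcal U)}.$$
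*In particular, $\mathcal S_q=\mathcal R(\mathbb B^{q+1})$. More generally, $\mathcal S_q\subseteq\mathcal R(\mathcal U)$ whenever $\mathcal U$ is a compact convex semialgebraic subset of a compact spectrahedron $\mathcal V$ with $\dim(\mathcal U\cap\operatorname{ext}\mathcal V)\ge q$.*

*Proof.* By (2), only the last assertion needs proof. Let $C$ be given by (1). Let $\mathcal L$ be the span of the maps $A(z,\cdot)$, and apply Theorem 4.1 with $E=\mathcal U\cap\operatorname{ext}\mathcal V$. We claim that $z\in C$ if and only if there are pencils $A_j$ such that
$$A(z,\cdot)=\sum_jQ_j^T(A_j\circ\varphi_j)Q_j\qquad\text{and}\qquad A_j(u)\succeq0,\ \ \forall u\in\mathcal U,\ \forall j.$$
Necessity follows from (10), because $\mathcal U\subseteq\mathcal V$. Sufficiency holds because each $\varphi_j$ takes values in $\mathcal U$.

Treat the coefficients of the $A_j$ as auxiliary variables. The identity is a system of linear equations in finitely many unknowns, so finitely many of the equations suffice. The remaining constraints are affine in these variables and affine in $u$. Hence $C$ and its projections belong to $\mathcal R(\mathcal U)$. □

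**Remark 4.1.** *A univariate matrix polynomial that is psd on $\mathbb R$ is a sum of squares of matrix polynomials [15]. By the substitution $\rho$ used above, $\mathcal P(1,l,d)$ is therefore semidefinite representable. Theorem 3.1 then gives $\mathcal S_1=\mathcal S_0$.*

The next corollary concerns the SOS-convex programs of [2, Section 5]. Recall that a polynomial $p$ is SOS-convex if $p(x)-p(y)-\langle\nabla p(y),x-y\rangle$ is a sum of squares. The corollary needs no concavity in the parameter and no Slater condition.

**Corollary 4.1. (Uncertain SOS-convex programs)** *For $i=0,\dots,m$, let $X_i$ be a semialgebraic set of dimension at most $q$. Let $g_i(\cdot,u)$, $u\in X_i$, be SOS-convex polynomials of degree at most $2d$ whose coefficients are semialgebraic in $u$. Suppose that*
$$\min_{x\in\mathbb R^n}\ \sup_{u\in X_0}g_0(x,u)\quad\text{s.t.}\quad g_i(x,u)\le0,\ \ \forall u\in X_i,\ i=1,\dots,m,$$
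*has a finite optimal value. Then its solution set belongs to $\mathcal R(\mathbb B^{q+1})$.*

*Proof.* Subtract the optimal value from $g_0$. The solution set $S$ is then defined by $g_i(x,u)\le0$ for all $u\in X_i$ and $i=0,\dots,m$.

We use Lasserre's Jensen inequality [16]. Let $y$ be a linear functional on polynomials of degree at most $2d$, with $y(1)=1$ and psd moment matrix. Put $\hat x:=(y(x_1),\dots,y(x_n))$. Applying $y$ to the sum of squares $p(\cdot)-p(\hat x)-\langle\nabla p(\hat x),\cdot-\hat x\rangle$ gives $p(\hat x)\le y(p)$ for every SOS-convex $p$ of that degree.

Point evaluations are such functionals. So $S$ is the set of all $\hat x$ for which $y(g_i(\cdot,u))\le0$ for all $i$ and all $u\in X_i$. Taking the disjoint union of the $X_i$ shows that $S\in\mathcal S_q$, and Theorem 4.2 applies. □

The Helton–Nie conjecture becomes true if the matrix inequality may carry ellipsoidal uncertainty.

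**Corollary 4.2. (All convex semialgebraic sets)** *Every closed convex semialgebraic set $C\subseteq\mathbb R^n$ belongs to $\mathcal R(\mathbb B^n)$. Every convex semialgebraic set $C\subseteq\mathbb R^n$ belongs to $\mathcal R(\mathbb B^{n+1})$.*

*Proof.* We may assume that $C\ne\emptyset$. If $C$ is closed, it is defined by the inequalities $\langle u,x\rangle\le\sup_C\langle u,\cdot\rangle$, over the unit vectors $u$ for which the supremum is finite. So $C\in\mathcal S_{n-1}=\mathcal R(\mathbb B^n)$.

In general, write $C$ as a finite union of locally closed semialgebraic sets $C_j$. Let $D$ be the union of the closed sets
$$\{(x,\tau):x\in C_j,\ \tau\ge\|x\|^2+1/\operatorname{dist}(x,\operatorname{cl}C_j\setminus C_j)\},$$
where the last term is $0$ if $C_j$ is closed. It suffices to show that the closed convex hull of $D$ projects onto $C$.

Let $(x,\tau)$ be a limit of convex combinations $\sum_{i=0}^{n+1}\lambda_i(x_i,\tau_i)$ of points of $D$, and pass to a subsequence along which the weights converge. Each $\lambda_i\tau_i$ is bounded. If $\lambda_i$ has a positive limit, then $(x_i,\tau_i)$ has a limit point in $D$. If $\lambda_i\to0$, then $\lambda_i\|x_i\|\le(\lambda_i\cdot\lambda_i\tau_i)^{1/2}\to0$. Hence $x\in\operatorname{conv}C=C$. □

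In dual form, Theorem 4.1 extends the compact case of [9] to every dimension. The proof is the factorization argument of [17].

**Corollary 4.3. (Convex hulls)** *Let $X\subseteq\mathbb R^n$ be compact and semialgebraic with $\dim X\le q$. Then, for some $N$, the set $\operatorname{conv}X$ is conic representable by finitely many copies of the convex cone $K$ generated by the tensors $(1,u)\otimes\xi\xi^T$, where $u\in\mathbb B^{q+1}$ and $\xi\in\mathbb R^N$.*

*Proof.* Apply Theorem 4.1 to the affine functions on $X$, with $\mathcal V=\mathbb B^{q+1}$. Put $T_j(x):=(1,\varphi_j(x))\otimes Q_j(x)Q_j(x)^T\in K$. Let $\mathcal A$ be the affine hull of the points $(x,(T_j(x))_j)$ with $x\in X$.

If an affine function $f$ is nonnegative on $X$, then (10) gives $f(x)=\sum_j\langle A_j,T_j\rangle$ on $\mathcal A$. This is nonnegative when all $T_j\in K$. Hence $\operatorname{conv}X=\{x:(x,(T_j)_j)\in\mathcal A\text{ for some }T_j\in K\}$. □

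## 5 Comparison of Uncertainty Sets

In this section we show that both the dimension and the spectrahedral assumption matter. As in [6, 18, 19], we compare lowest-order terms of a certificate at a generic point. Our test matrix is a quaternionic projector, of the kind that underlies the positive map of Breuer [20].

For $t\in\mathbb R^3$, define the quaternions $a:=t_1+t_3\mathbf i$ and $b:=t_2+t_3\mathbf j$. Let $N(t)$ be the real $8\times4$ matrix of the map $\lambda\mapsto(a\lambda,b\lambda)$, and put
$$M(t):=(|a|^2+|b|^2)I_8-N(t)N(t)^T.$$
Since $N^TN=(|a|^2+|b|^2)I_4$, the nonzero quadratic matrix $M$ is psd and satisfies $MN=0$.

**Lemma 5.1.** *Let $\pi:\mathbb R^q\to\mathbb R^3$ be linear and surjective.*

*(i) If $S(x)$ is a matrix that is analytic near $0$ and $S(x)N(\pi x)=0$, then $S(x)=O(\|x\|^2)$.*

*(ii) If $0\neq e\in\mathbb R^3$, then the matrix $(N(t)\ \ N(e))$ is invertible for all $t$ outside a proper subspace.*

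*Proof.* (i) A real row acts on pairs of quaternions as $(\mu,\nu)\mapsto\operatorname{Re}(\alpha\mu+\beta\nu)$. It annihilates $N(t)$ exactly when $\alpha a+\beta b=0$. We must show that this equation has no nonzero constant or linear solution $(\alpha,\beta)$.

Constant solutions vanish, as the coefficients of $t_1$ and $t_2$ show. Complete $t=\pi x$ to a system of linear coordinates. In a linear solution, the coefficients of the added coordinates are constant solutions, so they vanish. Thus $\alpha=\sum\alpha_kt_k$ and $\beta=\sum\beta_kt_k$. Comparing coefficients gives
$$\alpha_1=\beta_2=0,\qquad \beta_1=-\alpha_2,\qquad \alpha_3=\alpha_2\mathbf j,\qquad \beta_3=-\alpha_2\mathbf i,\qquad \alpha_3\mathbf i+\beta_3\mathbf j=0 .$$
Hence $\alpha_2(\mathbf{ji}-\mathbf{ij})=0$, and all coefficients vanish.

(ii) For $t\ne0$, the range of $N(t)$ is the right quaternionic line through $(a,b)$. Distinct lines are complementary. The $t$ for which $(a,b)$ lies on a given line form a subspace. This subspace is proper, because $t=(1,0,0)$ and $t=(0,1,0)$ give different lines. □

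Let $P_q$ be the cone of polynomial maps $\mathbb R^q\to S^9$ of degree at most four with psd values. Clearly $P_q\in\mathcal S_q$.

**Proposition 5.1. (Kernels forced by $P_q$)** *Let $q\ge3$. Suppose that $P_q$ is a projection of the set $C$ in (1), where $\dim X\le q$. For $z\in C$, put*
$$K_z:=\bigcap_{u\in X}\ker A(z,u),\qquad X_z:=\{u\in X:\ker A(z,u)\ne K_z\}.$$
*Then $\dim X_z=q$ for some $z\in C$.*

*Proof.* Suppose that $\dim X_z<q$ for all $z\in C$. Write $F_z\in P_q$ for the image of $z$, and choose $z^0\in C$ with $F_{z^0}=0$.

*Step 1: scalar certificates.* Restrict to the affine hull of $C$ and translate, so that $0\in\operatorname{int}C$. Then $\ker A(0,u)\subseteq\ker A(z,u)$ for all $z$. Let $W(u)$ be the pseudoinverse of $A(0,u)^{1/2}$, and let $Z(u)$ be the linear map
$$z\mapsto W(u)\big(A(z,u)-A(0,u)\big)W(u).$$
Then $A(z,u)\succeq0$ if and only if $I+Z(u)z\succeq0$. As $0\in\operatorname{int}C$, the set $\mathcal Z:=\operatorname{cl}Z(X)$ is compact. By the bipolar and Carathéodory theorems, every affine function that is nonnegative on $C$ has the form
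$$c+\sum_{j=1}^r\eta_j^T(I+Z_jz)\eta_j,\qquad c\ge0,\quad Z_j\in\mathcal Z,$$
where $r=\dim C+1$.

Apply this to the function $z\mapsto(1,\xi)^TF_z(x)(1,\xi)$, for each $y=(x,\xi)\in\mathbb R^q\times\mathbb R^8$. Evaluation at $z^0$ gives $c=0$. Choose $\eta_j$ and $Z_j$ semialgebraically in $y$. On some open ball $\Omega$ they are analytic, and each $Z_j$ has constant rank at most $q$.

Suppose that this rank is $q$. Since $\dim(\mathcal Z\setminus Z(X))<q$, we can shrink $\Omega$ so that $Z_j=Z\circ u_j$, where $u_j:\Omega\to X$ is semialgebraic and analytic of rank $q$. The $j$th term is then $(W\eta_j)^TA(z,u_j)(W\eta_j)$ plus a nonnegative term independent of $z$. Evaluation at $z^0$ shows that the latter term is zero.

After renaming and shrinking $\Omega$ again, we obtain
$$(1,\xi)^TF_z(x)(1,\xi)=\sum_j\eta_j(y)^TA_j(z,y)\,\eta_j(y),\qquad z\in C,\ y\in\Omega.\tag{11}$$
Here all functions are analytic in $y$, and $A_j(z,y)\succeq0$. Each $A_j$ depends on $y$ only through an analytic map $\psi_j$ of constant rank, and one of two cases holds:

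(a) the rank of $\psi_j$ is less than $q$;

(b) $\psi_j=u_j$ has rank $q$, and $A_j(z,y)=A(z,u_j(y))$.

*Step 2: a matrix certificate.* Fix $(x_0,\xi_0)\in\Omega$, and translate so that $x_0=0$. For a linear map $T:\mathbb R^q\to\mathbb R^8$, put $\zeta:=\xi-\xi_0-Tx$ and $\Sigma:=\{\zeta=0\}$. Choose $T$ generic. Since the ranks are at most $q$, the restriction of each $\psi_j$ to $\Sigma$ then has the same rank at $x=0$ as $\psi_j$.

By the constant rank theorem, for each $j$ there are local analytic coordinates $(v,w,\zeta)$ in which $\psi_j$ depends only on $v$. In case (a) there is at least one coordinate $w_1$. Let $e_j\in\mathbb R^q$ be the value of $\partial/\partial w_1$ at the origin of $\Sigma$. Choose a linear surjection $\pi:\mathbb R^q\to\mathbb R^3$ with $\pi e_j\ne0$ for all these $j$.

The function $\zeta^TM(\pi x)\zeta$ equals $(1,\xi)^TF(x)(1,\xi)$ for some $F\in P_q$. Fix $z\in C$ with $F_z=F$, and drop $z$ from the notation. Each term of (11) is nonnegative, and the sum vanishes on $\Sigma$. So $A_j(v)\eta_j(v,w,0)=0$, and we may replace $\eta_j$ by $\eta_j(v,w,\zeta)-\eta_j(v,w,0)$ in (11). Comparing terms of order two in $\zeta$ gives, on $\Sigma$ near $0$,
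$$M(\pi x)=\sum_jH_j(x),\qquad H_j:=Q_j^TA_jQ_j,\quad Q_j:=\partial\eta_j/\partial\zeta.\tag{12}$$

*Step 3: lowest-order terms.* Since $0\preceq H_j(x)\preceq M(\pi x)$, we have $H_j=O(\|x\|^2)$ and $A_jQ_jN(\pi x)=0$. We show that the quadratic part $H_j^{(2)}$ of each $H_j$ is zero. This contradicts (12).

In case (a), put $S:=(\partial Q_j/\partial w_1)^TA_jQ_j$. Lemma 5.1(i) gives $S=O(\|x\|^2)$. As $A_j$ does not depend on $w_1$, we have $\partial H_j/\partial w_1=S+S^T=O(\|x\|^2)$. Thus $H_j^{(2)}(x+e_j)=H_j^{(2)}(x)$. Together with $H_j^{(2)}(x)N(\pi x)=0$, this gives $H_j^{(2)}(x)N(\pi e_j)=0$. By Lemma 5.1(ii), $H_j^{(2)}=0$.

In case (b), $u_j$ is an immersion on $\Sigma$ and $\dim X_z<q$. So $\ker A_j=K_z$ on a dense subset of $\Sigma$ near $0$. Let $\Pi$ be the orthogonal projector onto $K_z^\perp$. Then $\Pi Q_jN(\pi x)=0$, and Lemma 5.1(i) gives $\Pi Q_j=O(\|x\|^2)$. Hence $H_j=(\Pi Q_j)^TA_j(\Pi Q_j)=O(\|x\|^4)$. □

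**Theorem 5.1. (Classification of spectrahedral uncertainty sets)** *For nonempty compact spectrahedra $\mathcal U$ and $\mathcal V$,*
$$\mathcal R(\mathcal U)\subseteq\mathcal R(\mathcal V)\iff e(\mathcal U)\le\max\{e(\mathcal V),1\}.$$

*Proof.* By Theorem 4.2 and Remark 4.1, it suffices to show that $\mathcal S_{q-1}\ne\mathcal S_q$ for $q\ge2$. The cone of nonnegative bivariate polynomials of degree at most six lies in $\mathcal S_2$, and it is not semidefinite representable [6, Corollary 4.25]. For $q\ge3$, Proposition 5.1 shows that $P_q\notin\mathcal S_{q-1}$. □

**Example 5.1. (Commonly used uncertainty sets)** *The standard uncertainty sets have the following invariants.*

| Uncertainty set $\mathcal U$ | $e(\mathcal U)$ |
|---|---|
| Scenario set (polytope) | $0$ |
| Full-dimensional ellipsoid in $\mathbb R^m$ | $m-1$ |
| Product of $r$ discs | $r$ |
| Spectral norm ball in $\mathbb R^{k\times k}$ | $k(k-1)/2$ |
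| Spectral norm ball in $S^k$ | $\lfloor k^2/4\rfloor$ |

*In the last two rows, the extreme points are the orthogonal matrices and the symmetric orthogonal matrices. Thus an ellipsoid in $\mathbb R^4$, a product of three discs and the spectral norm ball in $\mathbb R^{3\times3}$ give exactly the same projected robust solution sets. The spectral norm ball in $S^3$ gives strictly fewer.*

**Theorem 5.2. (Bodies that can replace the ball)** *Let $q\ge3$, and let $\mathcal U\subseteq\mathbb R^{q+1}$ be a compact convex semialgebraic set with nonempty interior. Then $\mathcal R(\mathcal U)\subseteq\mathcal R(\mathbb B^{q+1})$. Equality holds if and only if some compact spectrahedron $\mathcal V\supseteq\mathcal U$ satisfies $\dim(\mathcal U\cap\operatorname{ext}\mathcal V)=q$.*

*Proof.* The inclusion and the implication [⇐] follow from (2) and Theorem 4.2.

[⇒] We have $P_q\in\mathcal R(\mathcal U)$. Apply Proposition 5.1 with $X=\operatorname{ext}\mathcal U$, and let $L$ be the restriction of the resulting pencil $A(z,\cdot)$ to $K_z^\perp$. Then $L$ is psd on $\mathcal U$, has no common kernel, and is singular on $X_z$.

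Let $\mathcal V$ be the intersection of $\{L\succeq0\}$ with a ball that contains $\mathcal U$ in its interior. A pencil without common kernel is positive definite in the interior of its spectrahedron. So $X_z\subseteq\partial\mathcal U\cap\partial\mathcal V$.

Since $\dim X_z=q$, the radial projection of $X_z$ from an interior point of $\mathcal U$ contains an open set of directions. The sets $\mathcal U$ and $\mathcal V$ coincide in the open cone over these directions. The points of $X_z$ in this cone are extreme in $\mathcal U$, and therefore also in $\mathcal V$. They form a set of dimension $q$. □

**Example 5.2. (Failure without the spectrahedral assumption)** *Let $\mathcal U=\{u\in\mathbb R^{q+1}:\sum u_i^4\le1\}$ with $q\ge3$. This set is defined by one SOS-convex inequality, and $e(\mathcal U)=q$. Nevertheless, $\mathcal R(\mathcal U)\subsetneq\mathcal R(\mathbb B^{q+1})$.*

*To see this, we use the real zero argument of Helton and Vinnikov [21]. Suppose that $\mathcal V=\{L\succeq0\}$ is as in Theorem 5.2. We may assume that $L(0)\succ0$. Then $\det L$ vanishes on a $q$-dimensional subset of the irreducible quartic $\sum u_i^4=1$, so $1-\sum u_i^4$ divides $\det L$. But $\det L(s,0,\dots,0)$ has only real zeros, whereas $1-s^4$ does not.*

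## 6 Conclusions

For semidefinite programs with affine uncertainty in a compact spectrahedron, the class of projected robust solution sets is determined by the dimension of the set of extreme points. A single Euclidean ball models every semialgebraic uncertainty whose dimension is at most that of its boundary. Thus a linear outer objective over the robust solution set of an uncertain SOS-convex program, as in the bi-level problems proposed in [2], leads under the assumptions of Corollary 4.1 to one robust semidefinite program with ellipsoidal uncertainty. This is an existence statement. It uses the inner optimal value and does not imply tractability.

Three questions remain. The ultrapower argument in Theorem 3.1 gives no estimate of the sizes of the certificates, and explicit bounds would be of interest. Theorem 5.2 leaves open the case of bodies in $\mathbb R^3$. Finally, we do not know the smallest dimension of a ball that represents every closed convex semialgebraic subset of $\mathbb R^n$.
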